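# Triply Robust Policy Adaptation Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust policy learning under covariate shift pays the product of two errors: $\varepsilon_w$ in the density ratio and $\varepsilon_\mu$ in the outcome model. The oracle policy, however, is the same in both domains. We ask whether the policy class can therefore serve as a third working model, and what the target sample then contributes. For a class with approximation error $\alpha$, we show that the minimax cost of the shift is of order
$$\min\{\alpha,\ \varepsilon_w\sqrt\alpha,\ \varepsilon_w\varepsilon_\mu\}.$$
Once the working models are fitted, this rate needs no target covariates. It is attained by maximizing an importance-weighted reward over the class enlarged by two thresholds, although the reward estimate is not doubly robust to the shift. If the policy must stay in a class of VC dimension $d$ and there are $n_0$ target covariates, the third entry increases by $\sqrt{\alpha d\log(3/\alpha)/n_0}$, and this is sharp in the worst case. Both rates are attained without knowing any of the errors.

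## 1 Introduction

A treatment rule is often learned in one population and deployed in another where only covariates are recorded. Liu et al. (2025) treat this problem in two steps. They construct a semiparametric efficient (SE) estimator of the target reward, and they maximize it over a policy class. The bias of the estimator is a product of errors in the weights and the outcome model. For estimating a reward from black-box models, this product cannot be improved (Jin and Syrgkanis, 2025).

Choosing a policy has more structure. The oracle policy depends only on the sign of the treatment effect, so if the class contains it, any positive weights will do. Liu et al. mention the gap between the oracle and the class as a systematic error, but it does not enter their bounds. Their SE learner can even have constant regret when the gap is zero (Section 5).

We determine how this gap interacts with the other errors and with both sample sizes. Our contributions are as follows. (1) We show that optimization alone can create double robustness: a weighted learner with two extra thresholds attains the product rate, and it needs the outcome model only to rank individuals. (2) We give a triply robust learner that stays within the class. (3) We prove matching lower bounds, with no logarithmic gaps. They show that, given the fitted models, target covariates improve the minimax rate only when the policy must stay in the class.

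## 2 Problem Formulation

### 2.1 Notation and Setup

The source dataset $\mathcal D_1$ has $n_1$ i.i.d. copies of $(X,A,Y)$, with $X\sim P$, treatment $A\in\{0,1\}$ and outcome $Y=Y(A)\in[0,1]$. The independent target dataset $\mathcal D_0$ has $n_0\ge0$ i.i.d. covariates from $Q$. We write $Pf$ and $Qf$ for expectations, $P_n$ and $Q_n$ for the two sample averages, and $\|\cdot\|$ for the $L_2(P)$ norm.

Let $e$ be the source propensity score, let $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$, and let $\tau=\mu_1-\mu_0$. The density ratio $w=dQ/dP$ is proportional to $(1-s)/s$, where $s$ is the sampling score. The learner receives working models $\hat w,\hat e,\hat\mu_0,\hat\mu_1$. They are fitted on separate data and treated as fixed. Put $\hat\tau=\hat\mu_1-\hat\mu_0$.

### 2.2 Formulation

The reward $R(\pi)$ of a policy $\pi:\mathcal X\to\{0,1\}$ is the target mean of $Y(\pi(X))$. Let $\Pi$ be a class of VC dimension $d\ge1$, with the usual measurability conventions. The regret of a learned policy is
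$$\operatorname{Reg}(\hat\pi)=\sup_{\pi\in\Pi}R(\pi)-R(\hat\pi).$$
A learner is *proper* if its output always lies in $\Pi$.

## 3 Oracle Policy and Working Models

### 3.1 Oracle Policy

**Assumption 1 (Identifiability).** In the source, $(Y(0),Y(1))$ is independent of $A$ given $X$, and $0<e<1$. The law of $(Y(0),Y(1))$ given $X$ is the same in both domains.

**Assumption 2 (Boundedness).** For a known $B\ge2$, we have $w,\hat w\in[1/B,B]$, $\hat e\in[1/B,1-1/B]$ and $\hat\mu_0,\hat\mu_1\in[0,1]$.

Both assumptions hold throughout. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $B$.

We have $R(\pi)=Q\mu_0+P[w\tau\pi]$, and the oracle policy is $\pi_0^*=1\{\tau\ge0\}$. The loss $\ell_\pi=\tau(\pi_0^*-\pi)$ lies in $[0,1]$, and $R(\pi_0^*)-R(\pi)=P[w\ell_\pi]$.

### 3.2 The Policy Class as a Working Model

An *instance* consists of the data law and the working models. It has *accuracy* $(\varepsilon_w,\varepsilon_e,\varepsilon_\mu,\alpha)$, with $\alpha\le1$, if
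$$\|\hat w-w\|\le\varepsilon_w,\qquad \|\hat e-e\|\le\varepsilon_e,\qquad \sum_{a=0}^1\|\hat\mu_a-\mu_a\|\le\varepsilon_\mu,\qquad \inf_{\pi\in\Pi}P[w\ell_\pi]\le\alpha.$$
No smoothness or margin condition is imposed. Because losses are nonnegative, a good comparator limits the damage from wrong weights.

**Lemma 1 (Robustness from the Class).** Let $M$ be a probability measure on $\mathcal X$, let $v$ take values in $[1/B,B]$, and let $\gamma\ge0$. Suppose $M[v\tau(\pi'-\pi)]\le\gamma$, and put $\Lambda=M[w\ell_{\pi'}]$. Then
$$M|\tau(\pi'-\pi)|\lesssim\Lambda+\gamma,\qquad M[w\tau(\pi'-\pi)]\lesssim\gamma+\min\{\Lambda,\ \|v-w\|_{L_2(M)}\sqrt\Lambda\}.$$

The proof is in Appendix A.2.

## 4 Triply Robust Policy Adaptation

Fix $\eta\in(0,1/2]$ and put $\delta=\sqrt{(d+\log(1/\eta))/n_1}$. We adjust for confounding within the source by the usual score
$$\Gamma=\hat\tau(X)+\frac{A\{Y-\hat\mu_1(X)\}}{\hat e(X)}-\frac{(1-A)\{Y-\hat\mu_0(X)\}}{1-\hat e(X)}.$$
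It satisfies $\mathbb E[\Gamma\mid X]=\tau+\beta$, where
$$\beta=(e-\hat e)\Big\{\frac{\mu_1-\hat\mu_1}{\hat e}+\frac{\mu_0-\hat\mu_0}{1-\hat e}\Big\},\qquad P|\beta|\le B\varepsilon_e\varepsilon_\mu.\tag{1}$$

### 4.1 Learning Without Target Covariates

A *triage policy* treats those with a high estimated effect, withholds treatment from those with a low one, and follows a member of $\Pi$ in between. Formally, take $\pi\in\Pi$, an initial segment $L$ of $[-1,1]$, and a final segment $U$ disjoint from $L$. Either segment may be empty. Define
$$\pi^{L,U}(x)=\begin{cases}1,&\hat\tau(x)\in U,\\0,&\hat\tau(x)\in L,\\ \pi(x),&\text{otherwise.}\end{cases}$$
Let $\Pi^+\supseteq\Pi$ be the set of these policies. The triage learner is
$$\hat\pi_{\rm tri}\in\arg\max_{\pi\in\Pi^+}P_n[\hat w\,\Gamma\,\pi].$$
It can be computed with $O(n_1^2)$ weighted optimizations over $\Pi$.

The criterion has a bias of first order in $\hat w-w$. The next lemma shows that this bias is of second order when we compare policies that thresholding cannot improve.

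**Lemma 2 (Robustness from Optimality).** Let $f$ be bounded and put $\pi^f=1\{f\ge0\}$. For a policy $\pi$ and $\theta>0$, let $\pi_\theta$ equal $\pi$ on $\{|f|<\theta\}$ and $\pi^f$ elsewhere. Suppose that $v$ takes values in $[1/B,B]$ and that
$$P[v\tau(\pi_\theta-\pi)]\le\gamma\quad\text{for all }\theta>0.$$
Then every function $h$ with $|h|\le B$ satisfies
$$P|h\tau(\pi-\pi^f)|\le(1+B)\,\|h\|\,\|f-\tau\|+2B^2\gamma.$$

Define the ranking error
$$\varepsilon_{\rm rank}=\inf\{\|g\circ\hat\tau-\tau\|:\ g:[-1,1]\to\mathbb R\text{ nondecreasing}\}\le\varepsilon_\mu.$$

**Theorem 1 (Triple Robustness of $\hat\pi_{\rm tri}$).** With probability at least $1-\eta$,
$$\operatorname{Reg}(\hat\pi_{\rm tri})\lesssim\delta+\varepsilon_e\varepsilon_\mu+\min\{\alpha,\ \varepsilon_w\sqrt\alpha,\ \varepsilon_w\varepsilon_{\rm rank}\}.$$

Lemma 2 and Theorem 1 are proved in Appendix A.3. In a randomized trial, the regret is $O(\delta)$ under any one of three conditions: the density ratio is correct, the true effect is a nondecreasing function of the estimated effect, or $\Pi$ contains the oracle. The learner need not know which condition holds.

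### 4.2 Learning Within the Class

Legal or operational constraints may rule out leaving $\Pi$. In that case we use the target sample to adjust the weights. Keeping the weights positive preserves Lemma 1, whereas the additive correction in the SE estimator does not.

For $0<u\le1$, put
$$H(u)=d\log(3/u)+\log(1/\eta),\qquad\psi(u)=\sqrt{uH(u)/n_0}+H(u)/n_0.$$
For $f$ in $\mathcal F=\{\hat\tau(\pi-\pi'):\pi,\pi'\in\Pi\}$, define the tolerance
$$t(f)=C_*\Big[\delta+\inf\{\psi(u):\min(1,P_nf^2+\delta)\le u\le1\}\Big],$$
where $C_*$ is a sufficiently large constant depending only on $B$.

> **Algorithm 1: Balanced learner**
>
> **Input:** $\mathcal D_1$, $\mathcal D_0$ and the working models.
>
> **Stage 1.** Let $\mathcal C$ be the set of functions $v$ from the observed source covariates to $[1/B,B]$ such that $|P_n[vf]-Q_nf|\le t(f)$ for all $f\in\mathcal F$. Let $\hat v$ minimize $P_n(v-\hat w)^2$ over $\mathcal C$. If $n_0=0$ or $\mathcal C$ is empty, set $\hat v=\hat w$.
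>
> **Stage 2.** Return $\hat\pi_{\rm bal}\in\arg\max_{\pi\in\Pi}P_n[\hat v\,\Gamma\,\pi]$.

**Theorem 2 (Triple Robustness of $\hat\pi_{\rm bal}$).** With probability at least $1-\eta$,
$$\operatorname{Reg}(\hat\pi_{\rm bal})\lesssim\delta+\varepsilon_e\varepsilon_\mu+\min\Big\{\alpha,\ \varepsilon_w\sqrt\alpha,\ \varepsilon_w\varepsilon_\mu+\sqrt{\alpha H(\alpha)/n_0}\Big\}.$$
The last entry is read as $+\infty$ if $n_0=0$, and the minimum as $0$ if $\alpha=0$.

Theorem 2 (proved in Appendix A.4) improves the usual doubly robust bound in two places. The product $\varepsilon_w\varepsilon_\mu$ is capped by two terms involving $\alpha$. The target sampling error $\sqrt{d/n_0}$ shrinks with $\alpha$ and is subject to the same caps.

### 4.3 Minimax Optimality

Fix an accuracy. Let $\mathfrak M(\Pi)$ be the infimum of all $x$ such that some learner has regret at most $x$, with probability at least $0.9$, on every instance of that accuracy. The learner may be randomized and may know the accuracy. Define $\mathfrak M^{\rm prop}(\Pi)$ in the same way for proper learners.

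**Theorem 3 (Minimax Regret).** Let $\varepsilon_w,\varepsilon_e,\alpha\in[0,1]$, $\sqrt{d/n_1}\le\varepsilon_\mu\le1$ and $n_0\ge0$.

(i) Let $\Pi$ be any class of VC dimension $d$ in which some two policies disagree at infinitely many points. Then
$$\mathfrak M(\Pi)\asymp\sqrt{d/n_1}+\varepsilon_e\varepsilon_\mu+\min\{\alpha,\ \varepsilon_w\sqrt\alpha,\ \varepsilon_w\varepsilon_\mu\}.$$
This remains true if the learner is given $Q$.

(ii) With the supremum over all covariate spaces and all classes of VC dimension $d$,
$$\sup_\Pi\mathfrak M^{\rm prop}(\Pi)\asymp\sqrt{d/n_1}+\varepsilon_e\varepsilon_\mu+\min\Big\{\alpha,\ \varepsilon_w\sqrt\alpha,\ \varepsilon_w\varepsilon_\mu+\sqrt{\frac{\alpha d\log(3/\alpha)}{n_0}}\Big\}.$$

The proof is in Appendix A.5. The restriction on $\varepsilon_\mu$ excludes only guarantees on the outcome model that beat the parametric rate.

By part (i), knowing the whole target distribution gives the same rate as having no target sample. The theorem also separates the two scores that enter the SE estimator together. A good policy class protects against error in the sampling score. It gives no protection against error in the propensity score, since $\varepsilon_e\varepsilon_\mu$ remains when $\alpha=0$.

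### 4.4 Generalizing to the Entire Domain

Liu et al. (2025) also consider the reward $V(\pi)$ under $qP+(1-q)Q$, where $q$ is the known source share. Its density ratio is $q+(1-q)w$. Theorem 1 therefore applies to $V$ with weights $q+(1-q)\hat w$, with $(1-q)\varepsilon_w$ in place of $\varepsilon_w$, and with $\alpha$ measured under $V$.

## 5 Examples

In the first two examples, $P$ is uniform on two points, $\hat w=1$, $e=\hat e=1/2$, and $\Pi$ consists of the two constant policies.

**Are the existing learners triply robust?** They are not. In large samples, the Direct, inverse probability weighting (IPW) and SE learners of Liu et al. decide by the signs of
$$Q\hat\tau,\qquad P[\hat w\tau],\qquad P[\hat w(\tau-\hat\tau)]+Q\hat\tau,$$
respectively. Let $w=(3/2,1/2)$.

- If $\tau\equiv1/4$ and $\hat\tau=(-1,1)$, then $\alpha=0$. The Direct and SE criteria are $-1/2$ and $-1/4$, so both learners treat nobody although the effect is positive everywhere.
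- If $\tau=\hat\tau=(1/2,-1)$, the IPW criterion is $-1/4$ while $Q\tau=1/8$. The IPW learner has limiting regret $1/8$.

Both of our learners have vanishing regret bounds in both cases.

**Is learning easier than evaluation?** Take $\tau=\hat\tau=(1,-1)$, $n_0=0$ and $\varepsilon_w\le1/2$. The two ratios $w=(1\pm\varepsilon_w,1\mp\varepsilon_w)$ generate the same data and give $Q\tau=\pm\varepsilon_w$. No estimator of the reward can therefore be doubly robust here. The triage learner still has regret $O(\delta)$.

**When is root-$n$ regret possible?** Consider a trial with fixed $d$, $\varepsilon_w=n_1^{-x}$, $\varepsilon_\mu=n_1^{-y}$ and $\alpha=n_1^{-z}$, where $x,z\ge0$ and $0\le y\le1/2$. By Theorem 3(i), regret $O(n_1^{-1/2})$ is attainable exactly when
$$\max\{z,\ x+z/2,\ x+y\}\ge1/2.$$
For instance, $x=z=1/3$ suffices even if the outcome model is inconsistent.

## 6 Related Work

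**Policy Learning.** Kitagawa and Tetenov (2018) and Athey and Wager (2021) established the $\sqrt{d/n}$ theory. Uehara et al. (2020) and Liu et al. (2025) developed doubly robust learners under covariate shift. For squared loss, Lee and Ma (2025) bound the excess risk by a product of errors plus complexity terms for both samples. They also obtain rates free of the pilot errors in well-specified parametric models. That weights do not matter when the class contains the oracle underlies retargeting (Kallus, 2021).

The closest method to Algorithm 1 is that of Chen et al. (2021), which combines two balancing criteria to handle both correctly and incorrectly specified classes. Projecting weights onto balance constraints goes back to Deville and Särndal (1992). We know of no earlier determination of the joint dependence on $\alpha$ and the working-model errors.

**Adaptation Without Target Data.** Ben-David and Urner (2014) showed, under Lipschitz-type assumptions, that source data can suffice for unrestricted learners while proper learners need target data. Theorem 3 gives sharp rates for this distinction in the black-box setting. Kim et al. (2022) and Kern et al. (2024) obtain robustness to unknown shifts by making a predictor multicalibrated or multiaccurate. Lemma 2 needs no such refitting. Its proof integrates threshold losses into a squared error, as in Schervish (1989).

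**Lower Bounds.** The black-box framework is due to Balakrishnan et al. (2023). Jin and Syrgkanis (2025) prove product lower bounds for functionals, including under covariate shift. Our hidden-sign mixtures follow this line of work and Robins et al. (2009). We confine them to a region whose mass is matched to $\alpha$ and $\varepsilon_w$. The construction for proper learners adapts that of Hanneke et al. (2024), who found the factor $\sqrt{\log(1/\alpha)}$ in agnostic classification.

## 7 Conclusion

The policy class acts as a third working model for covariate shift, and two adaptive learners attain the resulting minimax rates. Several limits should be kept in view. Fitting $\hat w$ still requires information about the target. We assume two-sided overlap and do not optimize constants. Optimality refers to $L_2$ accuracies, and the SE estimator can do better when its two errors occur in different regions. Finally, Theorem 3(ii) is a worst case over classes.

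## Appendix A: Proofs

Since regret is at most $1$, we assume $\delta\le1$ in the upper bounds. We may also assume $\varepsilon_w\le B$ and $\varepsilon_\mu\le2$. Dividing $\eta$ among a fixed number of events changes only constants.

### A.1 Standard Tools

Call a class of functions *regular* if it is bounded by a constant and its $L_2$ covering numbers at radius $\epsilon\le1$ are at most $(C/\epsilon)^{Cd}$ under every probability measure. The class $\Pi$ and classes of thresholds are regular (van der Vaart and Wellner, 1996, Theorem 2.6.4). Regularity is preserved by a bounded number of sums, products, maxima and multiplications by fixed bounded functions. Hence $\Pi^+$, $\mathcal F$ and all classes below are regular.

**(E1)** Let $\mathcal G$ be regular with $\sup_{\mathcal G}Mg^2\le Cu$, where $0<u\le1$. For the average $M_m$ of $m$ i.i.d. draws from $M$, with probability at least $1-\eta$,
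$$\sup_{\mathcal G}|M_mg-Mg|\lesssim\sqrt{uH(u)/m}+H(u)/m.$$
This is Corollary 5.1 of Chernozhukov et al. (2014) combined with Talagrand's inequality (Bousquet, 2002). For $u=1$ and $m=n_1$, the bound is $O(\delta)$.

**(E2)** For fixed points $x_i$ and independent centered variables $|\zeta_i|\le C$, with probability at least $1-\eta$,
$$\sup_{\pi\in\Pi}\Big|\frac1{n_1}\sum_{i=1}^{n_1}\zeta_i\pi(x_i)\Big|\lesssim\delta.$$
This follows from symmetrization, contraction, Dudley's entropy bound and the bounded differences inequality.

### A.2 Proof of Lemma 1

Since $\tau(\pi'-\pi)=\ell_\pi-\ell_{\pi'}$, the hypothesis gives $M[v\ell_\pi]\le B^2\Lambda+\gamma$. Thus $M\ell_\pi\le B^3\Lambda+B\gamma$, and also $M\ell_{\pi'}\le B\Lambda$. Therefore
$$S:=M|\tau(\pi'-\pi)|\le2B^3(\Lambda+\gamma).$$
Because $|\tau(\pi'-\pi)|\le1$ and $|v-w|\le B$, Hölder's inequality gives
$$M[w\tau(\pi'-\pi)]\le\gamma+\min\{BS,\ \|v-w\|_{L_2(M)}\sqrt S\}.$$
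For $c\ge0$, the function $\phi(x)=\min\{x,c\sqrt x\}$ is nondecreasing and concave, with $\phi(0)=0$. Hence
$$\phi(k(x+y))\le k\{\phi(x)+y\}\qquad(k\ge1,\ x,y\ge0),\tag{2}$$
which finishes the proof. ∎

### A.3 Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Put $T=f(\pi^f-\pi)=|f|\,1\{\pi\ne\pi^f\}$ and $\rho=|f-\tau|$. For $\theta>0$ we have $\pi_\theta-\pi=(\pi^f-\pi)1\{T\ge\theta\}$. Hence
$$P[v(T-\rho)1\{T\ge\theta\}]\le P[v\tau(\pi_\theta-\pi)]\le\gamma.$$
Integrating over $\theta\in(0,\lambda]$ gives $P[v(T\wedge\lambda)(T-\rho)]\le\lambda\gamma$.

Put $W=(T\wedge\lambda)T$. Since $(T\wedge\lambda)\rho\le(W+\rho^2)/2$, we get $P[vW]\le2\lambda\gamma+P[v\rho^2]$. Thus
$$PW\le2B\lambda\gamma+B^2\|\rho\|^2.$$

Pointwise,
$$|h|T\le\frac{\lambda h^2}{4B}+\frac{BW}{\lambda}.$$
On $\{T\ge\lambda\}$ this follows from $|h|\le B$. On $\{T<\lambda\}$ it is the AM–GM inequality. Taking expectations,
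$$P[|h|T]\le\frac{\lambda\|h\|^2}{4B}+\frac{B^3\|\rho\|^2}{\lambda}+2B^2\gamma.$$
The infimum over $\lambda>0$ is $B\|h\|\|\rho\|+2B^2\gamma$. Finally, $|\tau(\pi-\pi^f)|\le T+\rho$ and $P[|h|\rho]\le\|h\|\|\rho\|$. ∎

**Proof of Theorem 1.** Write $\hat\pi=\hat\pi_{\rm tri}$. By (E1) and (1), with probability at least $1-\eta$,
$$P[\hat w\tau(\pi-\hat\pi)]\le\gamma:=C(\delta+\varepsilon_e\varepsilon_\mu)\quad\text{for all }\pi\in\Pi^+.\tag{3}$$
Work on this event.

Take $\pi'\in\Pi$ with reward within $\gamma$ of $\sup_\Pi R$, so that $P[w\ell_{\pi'}]\le\alpha+\gamma$. Lemma 1 and (2) give $\operatorname{Reg}(\hat\pi)\lesssim\gamma+\min\{\alpha,\varepsilon_w\sqrt\alpha\}$.

For the remaining bound, fix a nondecreasing $g$ and let $f=g\circ\hat\tau$. We claim that $\Pi^+$ is closed under $\pi\mapsto\pi_\theta$. The sets $L_\theta=\{g\le-\theta\}$ and $U_\theta=\{g\ge\theta\}$ are disjoint initial and final segments. The operation replaces $(L,U)$ by
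$$\big(L_\theta\cup(L\setminus U_\theta),\ \ U_\theta\cup(U\setminus L_\theta)\big),$$
which is again such a pair. This proves the claim.

By (3), $\hat\pi$ therefore satisfies the hypothesis of Lemma 2 with $v=\hat w$. Choose $\pi''\in\Pi^+$ with reward within $\gamma$ of $\sup_{\Pi^+}R$. It satisfies the same hypothesis with $v=w$. With $h=w-\hat w$,
$$\begin{aligned}R(\pi'')-R(\hat\pi)&=P[\hat w\tau(\pi''-\hat\pi)]+P[h\tau(\pi''-\pi^f)]-P[h\tau(\hat\pi-\pi^f)]\\&\le(1+4B^2)\gamma+2(1+B)\varepsilon_w\|f-\tau\|.\end{aligned}$$
Now use $\Pi\subseteq\Pi^+$. The event (3) does not depend on $g$, so we may take the infimum over $g$. ∎

### A.4 Proof of Theorem 2

Put $\gamma=\delta+\varepsilon_e\varepsilon_\mu$, and let $\|\cdot\|_n$ be the $L_2(P_n)$ norm. We work on the intersection of the following events, which has probability at least $1-\eta$.

(a) The deviations $|P_ng-Pg|$ are $O(\delta)$, uniformly over the functions $g=wf,\ f^2,\ w\tau\pi,\ w\ell_\pi,\ |\beta|$ with $f\in\mathcal F$ and $\pi\in\Pi$. This is (E1).

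(b) We have $\|\hat w-w\|_n\lesssim\varepsilon_w+\delta$ and $\|\hat\tau-\tau\|_n\lesssim\varepsilon_\mu+\delta$. This is Bernstein's inequality.

(c) We have $\sup_\Pi|P_n[\hat v(\Gamma-\tau-\beta)\pi]|\lesssim\delta$. The weights $\hat v$ depend on the data only through the covariates, so (E2) applies conditionally on all covariates.

(d) If $n_0\ge1$, then $|Q_nf-Qf|\lesssim\psi(2^{-k})$ for all integers $k\ge0$ and all $f\in\mathcal F$ with $Qf^2\le2^{-k}$. To see this, apply (E1) at level $k$ with failure probability $2^{-k}\eta/8$. The extra term $k\log2+\log8$ is $O(H(2^{-k}))$.

**Step 1: the true weights are feasible.** Suppose $n_0\ge1$. Let $f\in\mathcal F$, and let $u$ be allowed in the infimum defining $t(f)$. By (a), $Qf^2\le\min\{1,BPf^2\}\le Cu$. Hence there is $k\ge0$ with
$$\max\{u,Qf^2\}\le2^{-k}\le2Cu.$$
Since $H$ is decreasing, (d) gives $|Q_nf-Qf|\lesssim\psi(u)$. Also $|P_n[wf]-Qf|\lesssim\delta$ by (a). So $w\in\mathcal C$ when $C_*$ is large enough.

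The set $\mathcal C$ is closed and convex, and $\hat v$ is the projection of $\hat w$ onto it. Therefore
$$\|\hat v-w\|_n\le\|\hat w-w\|_n\lesssim\varepsilon_w+\delta.\tag{4}$$
This also holds when $n_0=0$.

**Step 2: the first two entries.** Take $\pi'\in\Pi$ with reward within $\delta$ of $\sup_\Pi R$, and put $\Delta=\pi'-\hat\pi_{\rm bal}$. By (a),
$$\operatorname{Reg}(\hat\pi_{\rm bal})\le P_n[w\tau\Delta]+C\delta,\qquad P_n[w\ell_{\pi'}]\le\alpha+C\delta.$$
Stage 2 ensures $P_n[\hat v\Gamma\Delta]\le0$. Together with (1), (a) and (c), this gives $P_n[\hat v\tau\Delta]\lesssim\gamma$. Lemma 1 with $M=P_n$, followed by (4) and (2), yields
$$P_n|\tau\Delta|\lesssim\alpha+\gamma,\qquad P_n[w\tau\Delta]\lesssim\gamma+\min\{\alpha,\varepsilon_w\sqrt\alpha\}.\tag{5}$$
This proves the theorem if $\alpha=0$ or $n_0=0$.

**Step 3: the third entry.** Put $r=\sqrt{H(\alpha)/n_0}$. If $r\ge\min\{\sqrt\alpha,\varepsilon_w\}$, then $r\sqrt\alpha\ge\min\{\alpha,\varepsilon_w\sqrt\alpha\}$ and (5) suffices. So assume $r<\min\{\sqrt\alpha,\varepsilon_w\}$.

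Let $f=\hat\tau\Delta\in\mathcal F$. By (b) and (5),
$$P_nf^2\le2\|\hat\tau-\tau\|_n^2+2P_n|\tau\Delta|\lesssim\varepsilon_\mu^2+\alpha+\gamma.$$
Thus $u=\min\{1,C(\varepsilon_\mu^2+\alpha+\gamma)\}$ is allowed in $t(f)$, and $u\ge\alpha$. It follows that
$$t(f)\lesssim\delta+r(\varepsilon_\mu+\sqrt\alpha+\sqrt\gamma)+r^2\lesssim\gamma+\varepsilon_w\varepsilon_\mu+r\sqrt\alpha,$$
where we used $r\sqrt\gamma\le r^2+\gamma$ and $r^2\le r\sqrt\alpha$. Finally,
$$P_n[w\tau\Delta]=P_n[\hat v\tau\Delta]+P_n[(w-\hat v)(\tau-\hat\tau)\Delta]+P_n[(w-\hat v)f].$$
The first term is at most $C\gamma$. The second is $O(\varepsilon_w\varepsilon_\mu+\delta)$ by (b) and (4). The third is at most $2t(f)$, because both $w$ and $\hat v$ lie in $\mathcal C$. ∎

### A.5 Proof of Theorem 3

The upper bounds are Theorems 1 and 2 with $\eta=0.1$. For the lower bounds it suffices to treat each nonzero term separately. For each term we give a prior on admissible instances under which every learner has regret of that order with probability at least $1/7$. Some instance in the support then has the same property.

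We use the elementary fact that
$$F\in[0,1],\quad\mathbb EF\ge1/4\quad\Longrightarrow\quad\Pr(F>1/8)\ge1/7.\tag{6}$$

All outcomes below are Bernoulli. In Steps 1–3, $\hat w=1$ and $\hat e=\hat\mu_0=\hat\mu_1=1/2$. In those steps $Q$ is fixed under the prior, so neither $Q$ nor $\mathcal D_0$ is informative.

**Step 1: the term $\sqrt{d/n_1}$.** Let $P=Q$ be uniform on shattered points $x_1,\dots,x_d$. Set $e=\mu_0=1/2$ and $\tau(x_j)=h\sigma_j$, with independent uniform signs $\sigma_j$ and $h=\sqrt{d/n_1}/8$. The approximation error is zero and $h\le\varepsilon_\mu/8$, so these instances are admissible.

Two instances that differ in one sign have Kullback–Leibler divergence at most
$$\frac{n_1}{2d}\cdot\frac{4h^2}{1/4-h^2}\le\frac16.$$
By Pinsker's inequality, each point is assigned the wrong treatment with probability at least $1/4$. The regret is $h$ times the fraction of such points. Apply (6).

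**Step 2: the term $\min\{\alpha,\varepsilon_w\sqrt\alpha,\varepsilon_w\varepsilon_\mu\}$.** There is an infinite set on which one policy of $\Pi$ equals $1$ and another equals $0$. In it, choose a point $x_0$ and $N$ pairs $x_{k,+},x_{k,-}$, all distinct. Draw independent uniform signs $\sigma,\xi_1,\dots,\xi_N$, and put $\xi(x_{k,\pm})=\pm\xi_k$. Define
$$p=\max\{\alpha,\varepsilon_w^2\},\qquad\kappa=\frac{\varepsilon_w}{2\sqrt p}\le\frac12,\qquad h=\frac14\min\Big\{\frac{\varepsilon_\mu}{\sqrt p},\frac\alpha p\Big\}\le\frac14.$$
At each of the $2N$ paired points, set
$$Q\{x\}=\frac p{2N},\qquad P\{x\}=\frac p{2N}\{1-\kappa\xi(x)\},\qquad\tau(x)=\sigma h\{\xi(x)+\kappa\}.$$
Both laws put mass $1-p$ at $x_0$, where $\tau=0$. Let $e=\mu_0=1/2$.

These instances are admissible. Indeed, $w\in[2/3,2]$, $\mu_1\in[1/8,7/8]$, and
$$\|w-1\|^2=\frac{p\kappa^2}{1-\kappa^2}\le\varepsilon_w^2,\qquad\|\tau\|^2=ph^2(1-\kappa^2)\le\varepsilon_\mu^2,\qquad Q\ell_\pi\le Q|\tau|=ph\le\alpha.$$

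Each pair has $P$-mass $p/N$, whatever the signs. So the event $E$ that no pair is sampled twice in $\mathcal D_1$ has probability at least $1-n_1^2/N$. For a uniform sign $\xi$,
$$\mathbb E(1-\kappa\xi)=1,\qquad\mathbb E[(1-\kappa\xi)(\xi+\kappa)]=0.$$
Hence, after averaging over $\xi_k$, an observation from pair $k$ is uniform on its eight possible values. Distinct pairs have independent signs, so the law of the data restricted to $E$ does not depend on $\sigma$. If $\bar\pi$ is the average of the output $\hat\pi$ over the $2N$ points, it follows that
$$\Pr\big(|\bar\pi-1\{\sigma=1\}|\ge1/2\big)\ge\Pr(E)/2.\tag{7}$$

The two policies of $\Pi$ chosen above have $Q[\tau\pi]$ equal to $\sigma ph\kappa$ and $0$. Therefore
$$\operatorname{Reg}(\hat\pi)\ge ph\kappa\,|\bar\pi-1\{\sigma=1\}|-Z,\qquad Z=\frac{\sigma ph}{2N}\sum_k\xi_k\{\hat\pi(x_{k,+})-\hat\pi(x_{k,-})\}.$$
Given $\sigma$, the data and the learner's randomness, the signs of pairs absent from $\mathcal D_1$ remain independent and uniform. Thus $\mathbb E|Z|\le(n_1+\sqrt N)/N$. For large $N$, the regret is at least $ph\kappa/4$ with probability at least $1/3$. Our choices give
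$$ph\kappa=\tfrac18\min\{\varepsilon_w\varepsilon_\mu,\ \varepsilon_w\sqrt\alpha,\ \alpha\}.$$

**Step 3: the term $\varepsilon_e\varepsilon_\mu$.** Let $P=Q$ be uniform on the same $2N$ points. With $\kappa=\varepsilon_e/2$ and $h=\varepsilon_\mu/4$, set
$$e=\frac{1-\kappa\xi}2,\qquad\mu_1=\frac12+\sigma h(\xi+\kappa),\qquad\mu_0=\frac12+\sigma h(\xi-\kappa).$$
The propensity error is $\kappa/2$, and the outcome errors sum to at most $3h$. The effect $\tau=2\sigma h\kappa$ is constant, so the approximation error is zero.

Both $(1-\kappa\xi)(\xi+\kappa)$ and $(1+\kappa\xi)(\xi-\kappa)$ have mean zero, so (7) holds again. The regret equals $2h\kappa|\bar\pi-1\{\sigma=1\}|$. For large $N$, it is at least $\varepsilon_e\varepsilon_\mu/8$ with probability at least $1/3$. This proves (i).

**Step 4: proper learners.** Put $b=\sqrt{\alpha d\log(3/\alpha)/n_0}$. We have $\mathfrak M^{\rm prop}\ge\mathfrak M$ and
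$$\min\{\alpha,\varepsilon_w\sqrt\alpha,\varepsilon_w\varepsilon_\mu+b\}\le\min\{\alpha,\varepsilon_w\sqrt\alpha,\varepsilon_w\varepsilon_\mu\}+\min\{\alpha,\varepsilon_w\sqrt\alpha,b\}.$$
By (i), it remains to find a class that forces the last term.

Let $K=\lceil16/\alpha\rceil$ and $\mathcal X=[d]\times[K]$. Let $\Pi$ consist of the policies $\pi_z(j,k)=1\{k=z_j\}$ for $z\in[K]^d$. Its VC dimension is $d$. Take $P$ uniform, $\hat w=1$, $e=\hat e=1/2$, $\mu_0=\hat\mu_0=1$ and $\mu_1=\hat\mu_1=0$. Draw $z$ uniformly and set
$$w(j,k)=\begin{cases}1-\kappa,&k=z_j,\\1+\kappa/(K-1),&k\ne z_j,\end{cases}\qquad\kappa=\min\Big\{\frac12,\ \varepsilon_w\sqrt{K-1},\ \sqrt{\frac{d(K-1)\log K}{2n_0}}\Big\}.$$
Then $\|w-1\|^2=\kappa^2/(K-1)\le\varepsilon_w^2$. The best policy in $\Pi$ is $\pi_z$, with loss $(1-\kappa)/K\le\alpha$. An output $\pi_{\hat z}$ has regret at least $\kappa F/K$, where $F$ is the fraction of indices with $\hat z_j\ne z_j$.

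The source data do not depend on $z$. Fix $j$ and condition on the other coordinates of $z$. Let $Q'$ be obtained from $Q$ by making block $j$ uniform, so that $Q'$ does not depend on $z_j$. The conditional mutual information between $z_j$ and the data is at most
$$n_0\,\chi^2(Q\,\|\,Q')=\frac{n_0\kappa^2}{d(K-1)}\le\frac{\log K}2.$$
Since $K\ge16$, Fano's inequality gives $\Pr(\hat z_j\ne z_j)\ge1/4$. By (6), the regret is at least $\kappa/(8K)$ with probability at least $1/7$. Since $16/\alpha\le K\le17/\alpha$, we have $\kappa/K\gtrsim\min\{\alpha,\varepsilon_w\sqrt\alpha,b\}$. This proves (ii). ∎
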